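\documentclass[11pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ea}{\mathsf{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{The Critical False Alarm Level of Rank-SVM Anomaly Detection in a Small-Bandwidth Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The rank-SVM anomaly detector of Qian, Root, Saligrama and Chen is designed to recover minimum volume sets at all false alarm levels from one ranker. We find the levels at which it does so when the input ranks are consistent, the kernel bandwidth vanishes and the regularization vanishes slowly. For every bounded density with no flat region and a support of finite volume, the rescaled ranker converges to the solution of a boundary value problem, and points off the support receive a limiting $p$-value $\alpha_*>0$. At levels above $\alpha_*$ the detector is asymptotically optimal. At levels below $\alpha_*$ it accepts, in the limit, the whole complement of the support. We prove that $1/(2\kappa)\le\alpha_*<1/2$, where $\kappa$ is the peak-to-mean ratio of the density, and we find the exact infimum for each $\kappa$. For standard Gaussian data in $\R^d$, with polynomially accurate ranks and regularization decaying as a small power of the sample size $n$, distant points receive a $p$-value of exact order $(\log n)^{-d/2}$. In one-dimensional examples, outliers are accepted under every choice of bandwidth and regularization.
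\end{abstract}

\section{Introduction}

A point-wise anomaly detector is trained on nominal samples alone and must decide whether a new point has the same source. With Lebesgue measure as the reference for anomalies, the best detector at false alarm level $\alpha$ accepts a minimum volume set of nominal mass $1-\alpha$ \cite{scott}. In applications $\alpha$ is small and may not be fixed until test time. One therefore wants a single score whose level sets approximate all of these sets.

Two families of non-parametric methods are relevant here. The one-class SVM \cite{ocsvm} is cheap to evaluate but is trained for one level. Vert and Vert \cite{vert} found its limit as the bandwidth of the Gaussian kernel tends to zero, and deduced its consistency. Nearest neighbor scores \cite{zhao,qs} estimate the $p$-value at all levels but need the training set at test time. Qian, Root, Saligrama and Chen \cite{source} combine the two. They order the sample by average $K$-nearest neighbor ($K$-NN) distance, train a rank-SVM \cite{joachims} on this order, and threshold the rank of the test score. They state that the decision region converges to the minimum volume set for every $\alpha$ \cite[Corollary 6]{source}; see also \cite{aistats,root}.

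That argument concerns the order of the scores of nominal points. So do the risk bounds for pairwise ranking \cite{clv,lei}, which count errors on pairs drawn from the training distribution. Neither says where an outlier is placed in the order. Poor extrapolation of learned scores is known for neural classifiers and detectors \cite{hein,costa}. We know of no earlier result that gives the limit of the regularized rank-SVM in this setting, or the $p$-value that it assigns to an outlier.

In this paper we compute both. The pairwise loss ignores constant shifts, so the regularizer places the score zero inside the range of the nominal scores. Zero is also the score at infinity. Locating it gives a lower bound on the false alarm levels to which the detector can adapt. From \cite{vert} we take the observation that the Gaussian kernel norm approaches the $L^2$ norm. The further difficulty is that a total order has no margin. The scores diverge as the regularization vanishes, and the hinge loss has to be rescaled before it has a limit.

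Our results are the following. The first three assume consistent input ranks, a vanishing bandwidth and slowly vanishing regularization, as specified in Section~\ref{sec:analysis}.

\begin{itemize}
\item Critical Level: Let the nominal density $f$ be bounded, with no flat region and with a support $S$ of finite volume. There is a level $\alpha_*(f)$ above which the acceptance region converges to the minimum volume set. Below it, the limit also contains all of $\R^d\setminus S$.
\item Sharp Bounds: For these densities $1/(2\kappa)\le\alpha_*<1/2$, where $\kappa=\|f\|_\infty\,\mathrm{vol}(S)$. We find the exact infimum of $\alpha_*$ for each $\kappa$, and the supremum is $1/2$. In particular the detector fails at the $5\%$ level whenever $\kappa<10$.
\item Unbounded Support: For standard Gaussian data, under a stronger rate condition, we find the first-order asymptotics of the $p$-value at infinity. It is at least of order $(\log n)^{-d/2}$.
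\item Arbitrary Tuning: For an explicit density on $[0,1]$, the three-level algorithm of \cite{source} with $K=\lfloor n^a\rfloor$, $2/3<a<1$, accepts all of $[1,\infty)$ at every level up to $0.16$. With probability tending to one, this holds for all bandwidths and regularization parameters at once.
\end{itemize}

Section~\ref{sec:setting} fixes the setting and Section~\ref{sec:algo} describes the detector. Section~\ref{sec:analysis} states the limit theorems and bounds. Section~\ref{sec:examples} gives the examples and Section~\ref{sec:con} concludes. The proofs are in the appendix.

\section{Problem Setting and Motivation}\label{sec:setting}

Let $x_1,\dots,x_n$ be i.i.d.\ from a distribution $P$ on $\R^d$ with density $f$. Let $P_n$ be the empirical measure, $\mu$ Lebesgue measure and $v_d$ the volume of the unit ball. Put $S=\{f>0\}$ and $\bar f=\|f\|_\infty$. Throughout, $\bar f<\infty$ and $f$ has no flat region, meaning that $\mu\{f=t\}=0$ for all $t>0$. The $p$-value function and the minimum volume sets are
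\[
p(\eta)=P\{x:f(x)\le f(\eta)\},\qquad U_{1-\alpha}=\{p\ge\alpha\},\quad 0<\alpha<1 .
\]
Thus $p=0$ off $S$, and $p(X)$ is uniform on $[0,1]$ for $X\sim P$.

Let $\varphi$ be the quantile function of $f(X)$. It is positive and strictly increasing on $(0,1)$, and $f=\varphi(p)$ almost everywhere on $S$. Hence, for measurable $\psi\ge0$,
\[
\int_S\psi(p(x))\,dx=\int_0^1\frac{\psi(u)}{\varphi(u)}\,du .
\]

A score that reproduces $p$ must order the points of $S$ by density, and it must put the points off $S$ below them. The $K$-NN distance puts distant points last automatically. Preference pairs among nominal points express only the first requirement. Whether the learned ranker meets the second is decided by its regularizer, so we have to study the ranker itself and not only its risk.

\section{The Rank-Based Detector}\label{sec:algo}

\subsection{The Algorithm}

We recall the three steps of \cite{source}.

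\subsubsection{Rank Computation}
Each $x_i$ receives a label $y_i$, with larger labels for more nominal points. The \emph{$K$-NN labels with $m$ levels} are defined as follows. Let $\bar D(x_i)$ be the average distance from $x_i$ to its $K$ nearest other sample points. Sort the sample by decreasing $\bar D$, breaking ties arbitrarily, and cut it into classes $1,\dots,m$ of equal size up to rounding. The implementation in \cite{source} uses $m=3$, and its analysis uses all pairs, that is, $m=n$. We call $y_i=f(x_i)$ the \emph{exact labels}.

For any labels, the class of $x_i$ occupies an interval $Q_i$ of ranks. We measure the error of the labels by $\delta_n$, where
\[
Q_i=\Big[\frac{\#\{j:y_j<y_i\}}n,\ \frac{\#\{j:y_j\le y_i\}}n\Big],\qquad
\delta_n^2=\frac1n\sum_{i=1}^n\max_{u\in Q_i}\,(u-p(x_i))^2 .
\]
The next lemma is a version of the consistency results of \cite{zhao,qs}.

\begin{lem}\label{lem:knn}
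For $K$-NN labels with $K\to\infty$, $K/n\to0$ and $m\to\infty$, we have $\delta_n\to0$ in probability. If $f$ is standard Gaussian, $n^a\le K\le n^{1-a}$ and $m\ge n^a$ for some $a>0$, then $\delta_n=O_P(n^{-c})$ for some $c>0$.
\end{lem}

\subsubsection{Learning-to-Rank}
Let $H$ be the reproducing kernel Hilbert space (RKHS) of $k(x,x')=e^{-|x-x'|^2/\sigma^2}$ on $\R^d$. Given $C>0$, the ranker is
\[
g_n=\arg\min_{g\in H}\ \frac12\|g\|_H^2+C\sum_{y_i>y_j}\big(1-g(x_i)+g(x_j)\big)_+ .
\]
The optimality condition gives
\begin{equation}\label{eq:rep}
g_n=C\sum_{y_i>y_j}a_{ij}\big(k(x_i,\cdot)-k(x_j,\cdot)\big),\qquad 0\le a_{ij}\le1 .
\end{equation}
In particular $\int g_n\,dx=0$, and $g_n$ vanishes at infinity.

\subsubsection{Prediction}
The estimated $p$-value and the acceptance region are
\[
r(\eta)=\frac1n\#\{i:g_n(x_i)\le g_n(\eta)\},\qquad \hat U_{1-\alpha}=\{\eta:r(\eta)>\alpha\}.
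\]
For all sufficiently distant $\eta$, the value $r(\eta)$ lies between $P_n\{g_n<0\}$ and $P_n\{g_n\le0\}$. We write $r(\infty)$ for either of these two numbers. Our results hold for both.

\subsection{Rescaling}

Let $k_\sigma(z)=(\pi\sigma^2)^{-d/2}e^{-|z|^2/\sigma^2}$ be the normalized kernel, with RKHS norm $\|\cdot\|_\sigma$. We replace $C$ by the \emph{margin}
\[
\gamma=\big(Cn^2(\pi\sigma^2)^{d/2}\big)^{-1/3}.
\]
A smaller $\gamma$ means weaker regularization. Direct substitution shows that $G_n=\gamma g_n$ minimizes
\[
J_n(G)=\|G\|_\sigma^2+L_n(G),\qquad
L_n(G)=\frac{2}{n^2\gamma^2}\sum_{y_i>y_j}\big(\gamma-G(x_i)+G(x_j)\big)_+ .
\]

\section{Analysis}\label{sec:analysis}

We first find the limit of $G_n$ and of the decision regions. We then bound the critical level, and finally treat Gaussian data. In this section $\sigma=\sigma_n$ and $\gamma=\gamma_n$ are non-random sequences.

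\subsection{Asymptotic Limit}

\noindent\textit{(1) The Limiting Profile}

Suppose informally that $G=h(p)\one_S$ with $h$ increasing. A point of rank $u$ is then within the margin of the points whose rank differs from $u$ by less than about $\gamma/h'(u)$. This suggests the limiting objective
\[
\int_0^1\frac{h(u)^2}{\varphi(u)}\,du+\int_0^1\frac{du}{h'(u)} .
\]
The second term is the integral of the squared density of the scores. For constant $\varphi$ this is the extremal problem of Hodges and Lehmann \cite{hl}, solved by a parabolic density. In general the Euler--Lagrange equations are as follows.

\begin{lem}\label{lem:profile}
Assume $\int_0^1u\,du/\varphi(u)<\infty$, which holds if $\mu(S)<\infty$ or if $f$ is Gaussian. There is a unique pair $(h,w)$ of absolutely continuous functions on $[0,1]$, with $w>0$ on $(0,1)$, such that
\begin{equation}\label{eq:ode}
h'=w^{-1/2},\qquad w'=-\frac{2h}{\varphi},\qquad w(1)=0,\qquad
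\begin{cases}w(0)=0&\text{if }\mu(S)<\infty,\\ h(0)=0&\text{if }\mu(S)=\infty.\end{cases}
\end{equation}
\end{lem}

If $\mu(S)<\infty$, then $\int h/\varphi=0$. The strictly increasing function $h$ therefore has a unique zero $\alpha_*=\alpha_*(f)\in(0,1)$. We call it the \emph{critical level}.

\smallskip
\noindent\textit{(2) The Limit of the Rank-SVM}

Assume $\mu(S)<\infty$. With $q=(1+p)\one_S$, define the smoothing error
\[
\omega(\sigma)^2=\iint f(x)\,k_\sigma(z)\,|q(x+z)-q(x)|^2\,dz\,dx .
\]
It tends to zero with $\sigma$, because translation is continuous in $L^2$. We assume that
\begin{equation}\label{eq:regime}
\sigma\to0,\qquad \frac{n\sigma^d}{\log n}\to\infty,\qquad \gamma\to0,\qquad \delta_n+\omega(\sigma)=o_P(\gamma).
\end{equation}
The last condition asks that the margin be wider than the errors of labeling and smoothing. For the labels of Lemma~\ref{lem:knn} it holds whenever $\gamma\to0$ slowly enough. No smoothness of $f$ is needed.

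\begin{thm}\label{thm:limit}
Assume $\mu(S)<\infty$ and \eqref{eq:regime}, and put $G^*=h(p)\one_S$. Then, in probability,
\[
\int_{\R^d}(\gamma g_n-G^*)^2\,dx\to0\qquad\text{and}\qquad\int(\gamma g_n-G^*)^2\,dP_n\to0 .
\]
\end{thm}

\noindent\textit{(3) The Limit of the Decision Regions}

\begin{cor}\label{cor:regions}
Under the assumptions of Theorem~\ref{thm:limit}, the following limits hold in probability: $r(\infty)\to\alpha_*$, and
\begin{align*}
\mu\big(\hat U_{1-\alpha}\,\triangle\,U_{1-\alpha}\big)&\to0&&\text{for }\alpha_*<\alpha<1,\\
\mu\big(\hat U_{1-\alpha}\,\triangle\,(U_{1-\alpha}\cup S^c)\big)&\to0&&\text{for }0<\alpha<\alpha_*,\\
\mu\big((\hat U_{1-\alpha}\cap S)\,\triangle\,U_{1-\alpha}\big)&\to0&&\text{for }0<\alpha<1 .
\end{align*}
\end{cor}

\subsubsection*{Remark 1}
Below $\alpha_*$, the power against any anomaly density supported off $S$ tends to zero. By the third limit, the decisions on nominal points are asymptotically correct at every level, so the failure does not show in them. In \cite{root} the test points are confined to the unit cube. There the failure occurs when $f$ vanishes on a part of the cube of positive volume.

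\subsubsection*{Remark 2}
Theorem~\ref{thm:limit} and its corollary hold, with the same $\alpha_*$, for every loss $\ell(z)=\int(s-z)_+\,d\lambda(s)$, where $\lambda$ is a finite measure with $\int s_+^2\,d\lambda=1$. Up to a constant factor this includes the logistic loss. The appendix gives the argument.

\subsubsection*{Remark 3}
The theorem also yields a repair in this regime. Let $\epsilon_n\to0$ so slowly that $\|G_n-G^*\|_2=o_P(\epsilon_n)$. By Chebyshev's inequality, $\mu(\{|G_n|\le\epsilon_n\}\triangle S^c)\to0$ in probability. Rejecting this band of scores as well restores consistency at all levels. The repaired rule no longer thresholds the rank.

\subsection{Sharp Bounds on the Critical Level}

Let $\kappa(f)=\bar f\mu(S)$, the ratio of the peak of $f$ to its mean over $S$. For $\kappa\ge1$ put
\[
\underline\alpha(\kappa)=\frac{3t-t^3}{2+3t-t^3},\qquad t=t_\kappa=1-2\sqrt{\frac{\kappa-1}{4\kappa-1}} .
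\]

\begin{thm}\label{thm:bounds}
If $\mu(S)<\infty$, then
\[
\frac1{2\kappa(f)}\ \le\ \underline\alpha(\kappa(f))\ \le\ \alpha_*(f)\ <\ \frac12 .
\]
In every dimension, $\inf\{\alpha_*(f):\kappa(f)\le\kappa\}=\underline\alpha(\kappa)\le 9/(16\kappa)$ for each $\kappa>1$, and $\sup_f\alpha_*(f)=1/2$.
\end{thm}

Thus, under \eqref{eq:regime}, the levels at which the detector is consistent for all of these densities are exactly those with $\alpha\ge1/2$.

\subsection{Gaussian Nominal Data}

When $\mu(S)=\infty$, the profile has $h(0)=0$, which suggests that $r(\infty)\to0$. For Gaussian data this is true, but the convergence is logarithmic.

\begin{thm}\label{thm:gauss}
Let $f$ be the standard Gaussian density on $\R^d$, and let $w$ be given by Lemma~\ref{lem:profile}, so that $w(0)>0$. Assume $\gamma\to0$, $n\sigma^d/\log n\to\infty$ and
\[
\delta_n+\sigma+(n\sigma^d)^{-1/2}=O_P(\gamma^3).
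\]
Then
\[
r(\infty)=(1+o_P(1))\,\frac{w(0)^{3/2}}{2v_d\,\big(4\log(1/\gamma)\big)^{d/2}} .
\]
\end{thm}

\subsubsection*{Remark 4}
The assumptions force $\log(1/\gamma)=O(\log n)$, so $r(\infty)$ is at least of order $(\log n)^{-d/2}$. They hold, and this order is attained, for the labels in the second part of Lemma~\ref{lem:knn} with $\sigma=n^{-b}$, $0<b<1/d$, and $\gamma=n^{-c}$ with $c>0$ small enough. The $K$-NN score that the ranker imitates gives all sufficiently distant points the $p$-value $0$.

In the plane, $\varphi(u)=u/(2\pi)$ and $h(u)\ge u/\sqrt{w(0)}$. Hence $w(0)=2\int h/\varphi\ge4\pi/\sqrt{w(0)}$, and $r(\infty)\ge(1-o_P(1))/(2\log(1/\gamma))$.

\section{Examples}\label{sec:examples}

The results above restrict $C$ and $\sigma$. The following examples do not. In all of them $d=1$ and $S=[0,1]$.

\begin{thm}\label{thm:examples}
\leavevmode
\begin{enumerate}
\item[(a)] Let $f(x)=\frac34+\frac94x^8$. Use $K$-NN labels with $m=3$ and $K=\lfloor n^a\rfloor$, where $2/3<a<1$. With probability tending to one, $r(\eta)>0.16$ for all $\eta\ge1$ and all $C,\sigma>0$.
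\item[(b)] For the same $f$ with exact labels, $r(\eta)\ge P_n[0,e^{-9/\sigma^2}]$ for all $\eta\in[2,3]$ and all $C,\sigma>0$.
\item[(c)] Let $f(x)=1+\epsilon(2x-1)$, $0<\epsilon<1$, with exact labels. For every $n$ and all non-random $C,\sigma>0$, with probability at least $\frac12-\epsilon\sqrt{n/6}$, we have $r(\eta)\ge\frac12$ for all $\eta\ge1$.
\end{enumerate}
\end{thm}

Part (a) covers any data-driven choice of $C$ and $\sigma$, including cross validation. Part (b) applies to the setting analyzed in \cite{source}, with a fixed kernel and all pairs correctly ordered. The interval $[2,3]$ is eventually accepted at every level below $\frac34e^{-9/\sigma^2}$, so \cite[Corollary 6]{source} does not hold on $\R^d$ as stated. Part (c) shows that with exact labels no non-random tuning is uniformly consistent over linear densities at any level below $1/2$.

\section{Conclusions}\label{sec:con}

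We have found how far the adaptivity of the rank-SVM detector extends for consistent ranks, a vanishing bandwidth and slowly vanishing regularization. For bounded non-flat densities on supports of finite volume, it ends at a critical level between $1/(2\kappa)$ and $1/2$. For Gaussian data, under a stronger rate condition, the $p$-value at infinity decays only logarithmically. We have not identified the limit when the margin is narrower than the errors of labeling and smoothing. For such tunings our negative results are the one-dimensional examples.

\appendix[Proofs]

We write $\|G\|_2$ and $\|G\|_n$ for the norms in $L^2(\mu)$ and $L^2(P_n)$. Since $0<\hat k_\sigma\le1$, Plancherel's theorem gives
\begin{equation}\label{eq:norms}
\|G\|_2\le\|G\|_\sigma,\qquad\|k_\sigma*\psi\|_\sigma\le\|\psi\|_2 .
\end{equation}

Given the sample, draw an index $i$ uniformly, set $(Z,Y)=(x_i,y_i)$, and draw $R$ uniformly from $Q_i$. Let $(Z',Y',R')$ be an independent copy, and let $\Ea$ denote expectation over these draws. Then $R$ is uniform on $[0,1]$, and $Z$ and $R$ are independent given $Y$. Moreover,
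\begin{gather}
L_n(G)=\frac2{\gamma^2}\,\Ea\big[\one_{Y>Y'}\,(\gamma-G(Z)+G(Z'))_+\big],\notag\\
\Ea(R-p(Z))^2\le\delta_n^2,\qquad
\max_i|Q_i|^2\le\Ea\one_{Y=Y'}=\frac1n\sum_i|Q_i|\le2\delta_n .\label{eq:ties}
\end{gather}

\subsection{Three Lemmas}

\begin{lem}\label{lem:sampling}
Assume $n\sigma^d/\log n\to\infty$. The following hold uniformly over $G\in H$. The functions $\psi$ and $\nu$ are non-random but may depend on $n$.
\begin{enumerate}
\item[(a)] With probability tending to one, $\|G\|_n^2\le3\bar f\,\|G\|_\sigma^2$.
\item[(b)] $|\int\psi G\,d(P_n-P)|\le\|\psi\|_\infty\|G\|_\sigma\,O_P((n\sigma^d)^{-1/2})$.
\item[(c)] If $\nu:[0,1]\to\R$ has supremum norm and Lipschitz constant at most $\Lambda$, then
\[
\Big|\Ea[\nu(R)G(Z)]-\int\nu(p)\,G\,dP\Big|\le\Lambda\|G\|_\sigma\big(\delta_n+(n\sigma^d)^{-1/2}\big)\,O_P(1).
\]
\end{enumerate}
\end{lem}

\begin{proof}
(a) The supremum of $\|G\|_n^2/\|G\|_\sigma^2$ is the top eigenvalue of the matrix $[k_\sigma(x_i-x_j)/n]$. This is at most its largest row sum. Given $x_i$, the terms $k_\sigma(x_i-x_j)$ with $j\ne i$ are independent, lie in $[0,k_\sigma(0)]$ and have mean at most $\bar f$. By Chernoff's bound, all row sums are at most $2\bar f+k_\sigma(0)/n$, except with probability at most $n\exp(-n\bar f/(3k_\sigma(0)))\to0$.

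(b) The supremum over $\|G\|_\sigma\le1$ is the RKHS norm of the centered average of the functions $\psi(x_i)k_\sigma(\cdot-x_i)$. Its mean square is at most $\|\psi\|_\infty^2k_\sigma(0)/n$.

(c) By \eqref{eq:ties}, replacing $R$ by $p(Z)$ costs at most $\Lambda\delta_n\|G\|_n$. Now apply (a) and (b).
\end{proof}

The next two lemmas bound the loss from above and from below. They hold for every sample.

\begin{lem}\label{lem:upper}
Let $\tilde h\in C^1[0,1]$ satisfy $\tilde h'\ge c>0$, and put $e=G(Z)-\tilde h(R)$. For $0<t<1$,
\[
L_n(G)\le\frac1{1-t}\int_0^1\frac{du}{\tilde h'(u)}+\frac{4\,\Ea e^2}{tc\gamma^2}.
\]
\end{lem}

\begin{proof}
Almost surely, $Y>Y'$ implies $R>R'$. Put $D=\tilde h(R)-\tilde h(R')$ and $e'=G(Z')-\tilde h(R')$. Then
\[
(\gamma-G(Z)+G(Z'))_+\le(\gamma-(1-t)D)_++(|e|-tD/2)_++(|e'|-tD/2)_+ .
\]
Let $\rho$ be the density of $(1-t)\tilde h(R)$, so that $\int\rho^2=(1-t)^{-1}\int1/\tilde h'$. By Cauchy--Schwarz, the density of $(1-t)D$ is at most $\int\rho^2$. The first term therefore contributes at most $\frac{\gamma^2}2\int\rho^2$ on $\{R>R'\}$. Given $(Z,R)$, the second contributes at most $\int_0^\infty(|e|-tcs/2)_+\,ds=e^2/(tc)$. The third is bounded in the same way, given $(Z',R')$.
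\end{proof}

\begin{lem}\label{lem:lower}
Let $\varrho\in C^2(\R)$ be non-negative and vanish outside $[0,1]$. Assume $\varrho,|\varrho'|,|\varrho''|\le\Lambda$ and $\gamma\Lambda\le1$. Then, for every $G$,
\[
L_n(G)\ge2\int\varrho+\Ea\big[(\varrho^2)'(R)\,G(Z)\big]-\frac{4\delta_n}\gamma-2\gamma\Lambda^3\|G\|_n .
\]
\end{lem}

\begin{proof}
We use a band of nearby ranks as a feasible point of the dual problem. Let $b(u,v)$ be the indicator of $0<u-v<\gamma\varrho(\frac{u+v}2)$. Since $\varrho(z)\le\Lambda\min(z,1-z)$ on $[0,1]$, the band lies in $[0,1]^2$. Thus $\Ea\,b(R,R')=\gamma\int\varrho$.

We have $\one_{Y>Y'}\ge b(R,R')\one_{Y\ne Y'}$. Given that $Y$ and $Y'$ equal the same label, $G(Z')-G(Z)$ has mean zero and is independent of $(R,R')$. Using $z_+\ge z$ and \eqref{eq:ties}, we get
\[
L_n(G)\ge2\int\varrho-\frac{4\delta_n}\gamma+\frac2{\gamma^2}\,\Ea\big[b(R,R')(G(Z')-G(Z))\big].
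\]
The maps $s\mapsto s-\gamma\varrho(u\pm s/2)$ are strictly increasing. Let $s_\pm(u)\in[0,\gamma\Lambda]$ be their zeros. Then $\int b(v,u)\,dv=s_+(u)$ and $\int b(u,v)\,dv=s_-(u)$, so the last expectation equals $\Ea[(s_+-s_-)(R)\,G(Z)]$.

By the mean value theorem, $s_+-s_-=\gamma\varrho'(\zeta)(s_++s_-)/2$ for some $\zeta$ with $|\zeta-u|\le\gamma\Lambda/2$. Also $|s_\pm-\gamma\varrho(u)|\le\gamma^2\Lambda^2/2$. Hence $|s_+-s_--\gamma^2\varrho(u)\varrho'(u)|\le\gamma^3\Lambda^3$, which proves the lemma.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:knn}}

\begin{proof}
Let $\Phi$ be the distribution function of $f(X)$, which is continuous. Put
\[
\hat f_i=\Big(\frac{1}{K\bar D(x_i)}\sum_{j\le K}\Big(\frac j{nv_d}\Big)^{1/d}\Big)^d,\qquad\hat p_i=\Phi(\hat f_i).
\]
The $\hat p_i$ are non-decreasing along the $K$-NN order. Sorting is a contraction in $\ell^1$, and the $j$th smallest of the $p(x_i)$ is within $O_P(n^{-1/2})$ of $j/n$, uniformly in $j$. Since all rank errors are at most $1$, the triangle inequality gives
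\[
\delta_n^2\le\frac2n\sum_i|\hat p_i-p(x_i)|+\frac1m+O_P(n^{-1/2}).
\]
It remains to bound $\mathbb E|\hat p_1-p(x_1)|$.

Condition on $x_1=x$, and let $D_j$ be the distance to its $j$th neighbor. The mass $W_j=P(B(x,D_j))$ has the Beta$(j,n-j)$ law, so
\[
\mathbb E|(nW_j/j)^{1/d}-1|\le\mathbb E|nW_j/j-1|\le j^{-1/2}.
\]
Hence $\sum_{j\le K}W_j^{1/d}=(1+\zeta)\sum_{j\le K}(j/n)^{1/d}$ with $\mathbb E|\zeta|=O(K^{-1/2})$. Suppose that $|\zeta|\le1/2$ and that $|\log(P(B(x,t))/(v_dt^df(x)))|\le\epsilon$ for all $t\le D_K$. Then $|\log(\hat f_1/f(x))|\le\epsilon+2d|\zeta|$.

At a Lebesgue point $x$ with $f(x)>0$, we have $D_K\to0$ in probability, so we may take $\epsilon\to0$. Bounded convergence gives the first claim.

For the Gaussian, outside an event of polynomially small probability, we have $|x_1|^2\le a\log n$, $W_K\le n^{-3a/4}$ and $|\zeta|\le K^{-1/4}$. Then $D_K=O(n^{-a/(4d)})$, and we may take $\epsilon=O(D_K\sqrt{\log n})$. The function $s\mapsto\Phi(e^s)$ is $\frac12$-H\"older, because the $\chi_d^2$ distribution function is. This gives the second claim.
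\end{proof}

\subsection{Proof of Lemma~\ref{lem:profile}}

\begin{proof}
We have $\int1/\varphi=\mu(S)$. For the Gaussian, the integrability of $u/\varphi$ follows from \eqref{eq:gaussfacts} below.

Put $b(u)=\int_u^11/\varphi$ and $a=1-b/\mu(S)$, with $a=1$ if $\mu(S)=\infty$. Let $\Gamma(u,s)=a(u\wedge s)\,b(u\vee s)$. Integrating twice shows that \eqref{eq:ode} is equivalent to the conditions $w^{-1/2}\in L^1$ and
\[
w=\mathcal Tw:=2\int_0^1\Gamma(\cdot,s)\,w(s)^{-1/2}ds,\qquad
h(u)=\int_0^uw^{-1/2}-\int_0^1(1-a)\,w^{-1/2}.
\]
Write $w\asymp e$ if $w/e$ lies between two positive constants.

If $\mu(S)<\infty$, take $e=ab$. Then $e(u)e(s)/\mu(S)\le\Gamma(u,s)\le e(u)$, so $\mathcal Tw\asymp e$ whenever $w^{-1/2}\in L^1$. Since $e$ is at least a constant times $u(1-u)$, we have $e^{-1/2}\in L^1$.

If $\mu(S)=\infty$, take $e=1-u$. Here $b$ is integrable, $b\asymp1-u$ near $1$, and $\mathcal Tw$ is decreasing. So $\mathcal Tw\asymp e$ whenever $w^{-1/2}$ is integrable and bounded near $0$. A solution of \eqref{eq:ode} has these properties, because its $w$ is decreasing.

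In both cases $\mathcal T$ maps $\{w\asymp e\}$ into itself, and this set contains every solution. It is complete for Thompson's metric $\|\log(w/\tilde w)\|_\infty$ \cite{thompson}. The map $\mathcal T$ reverses order and is homogeneous of degree $-1/2$, so it contracts this metric by the factor $1/2$. It therefore has exactly one fixed point.
\end{proof}

In both cases put $G^*=h(p)\one_S$. Integration by parts gives $\|G^*\|_2^2=\int h^2/\varphi=-\frac12\int hw'=\frac12\int\sqrt w$. We will use
\begin{equation}\label{eq:Jstar}
J^*:=\|G^*\|_2^2+\int\sqrt w=2\int\sqrt w-\|G^*\|_2^2,\qquad f\,w'(p)=-2G^*\ \text{ a.e.\ on }S .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:limit} and Corollary~\ref{cor:regions}}

\begin{proof}
We show that $\min J_n\to J^*$ and then use strong convexity.

\emph{Upper bound.} Fix a small $\epsilon>0$ and put
\[
h_\epsilon(u)=h(\epsilon+(1-2\epsilon)u),\qquad\psi_\epsilon=h_\epsilon(p)\one_S,\qquad\tilde G=k_\sigma*\psi_\epsilon .
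\]
The function $h_\epsilon$ is $C^1$, and its derivative lies between positive constants. So $|\psi_\epsilon(x)-\psi_\epsilon(x')|\le c_\epsilon|q(x)-q(x')|$ for all $x,x'$. Jensen's inequality gives $\mathbb E\|\tilde G-\psi_\epsilon\|_n^2\le c_\epsilon^2\omega(\sigma)^2$. By \eqref{eq:ties} and \eqref{eq:regime}, $\Ea(\tilde G(Z)-h_\epsilon(R))^2=o_P(\gamma^2)$. Lemma~\ref{lem:upper} with $t=\epsilon$, together with \eqref{eq:norms}, yields
\begin{equation}\label{eq:up}
J_n(\tilde G)\le\|\psi_\epsilon\|_2^2+\frac{\int\sqrt w}{(1-\epsilon)(1-2\epsilon)^2}+o_P(1)=J^*+\zeta(\epsilon)+o_P(1).
\end{equation}
Here $\zeta(\epsilon)\to0$ as $\epsilon\to0$, since $h_\epsilon\to h$ uniformly and $\mu(S)<\infty$. In particular $\|G_n\|_\sigma=O_P(1)$.

\emph{Lower bound.} Fix a non-negative $\varrho\in C^2(\R)$ that vanishes outside $[0,1]$. By Lemmas~\ref{lem:sampling} and \ref{lem:lower}, and by completing the square,
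\begin{align*}
J_n(G_n)&\ge\|G_n\|_2^2+2\int\varrho+\int(\varrho^2)'(p)\,G_nf\,dx-o_P(1)\\
&\ge2\int\varrho-\frac14\int_0^1\varphi\,\big((\varrho^2)'\big)^2\,du-o_P(1).
\end{align*}
At $\varrho=\sqrt w$, the non-random part of the last line equals $J^*$, by \eqref{eq:Jstar}. This value is approached by admissible $\varrho$. Indeed, $(\sqrt w-t)_+$ is Lipschitz with compact support in $(0,1)$, and its square has derivative $w'\,(1-t/\sqrt w)_+$. Dominated convergence applies as $t\to0$. For fixed $t$, it applies again to mollifications of this function. Thus $J_n(G_n)\ge J^*-o_P(1)$.

\emph{Convergence.} Since $L_n$ is convex and $G_n$ minimizes $J_n$, \eqref{eq:up} gives
\[
\|G_n-\tilde G\|_\sigma^2\le J_n(\tilde G)-J_n(G_n)\le\zeta(\epsilon)+o_P(1).
\]
By \eqref{eq:norms} and Lemma~\ref{lem:sampling}(a), this bounds $G_n-\tilde G$ in both $\|\cdot\|_2$ and $\|\cdot\|_n$. In both norms, $\tilde G-\psi_\epsilon\to0$ as $n\to\infty$, and $\psi_\epsilon-G^*\to0$ as $\epsilon\to0$, uniformly in $n$. The theorem follows.

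\emph{Decision regions.} By the second limit in the theorem, the empirical law of the $G_n(x_i)$ converges weakly, in probability, to the law of $h(p(X))$. That law has the continuous distribution function $h^{-1}$. Hence $r(\infty)\to h^{-1}(0)=\alpha_*$. Also $\hat U_{1-\alpha}=\{G_n\ge t_n\}$, where the empirical quantile $t_n$ tends to $h(\alpha)$.

When $|t_n-h(\alpha)|\le\epsilon$, this set differs from $\{G^*\ge h(\alpha)\}$ only within
\[
\{|G_n-G^*|>\epsilon\}\ \cup\ \{|G^*-h(\alpha)|\le2\epsilon\}.
\]
The first set has volume $o_P(1)$. The part of the second set in $S$ has volume tending to zero with $\epsilon$. Its part off $S$ is empty if $\alpha\ne\alpha_*$ and $\epsilon$ is small. Finally, $\{G^*\ge h(\alpha)\}$ meets $S$ in $U_{1-\alpha}$. It contains $S^c$ if $\alpha<\alpha_*$ and misses $S^c$ if $\alpha>\alpha_*$.
\end{proof}

For the losses of Remark 2, the rescaled loss is the $\lambda$-integral over $s$ of
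\[
\frac2{\gamma^2}\,\Ea\big[\one_{Y>Y'}(\gamma s-G(Z)+G(Z'))_+\big].
\]
The proof of Lemma~\ref{lem:upper} bounds this quantity as before, with the first term multiplied by $s_+^2$. For $1/T\le s\le T$, Lemma~\ref{lem:lower} with margin $\gamma s$ gives the same lower bound as before multiplied by $s^2$, with errors uniform in $s$. Other values of $s$ contribute at least zero. Integrating and letting $T\to\infty$ gives both bounds on $J_n$, and the rest of the proof is unchanged.

\subsection{Proof of Theorem~\ref{thm:bounds}}

\begin{proof}
\emph{A change of variable.} The function $\rho=\sqrt w$ increases strictly from $0$ to $\rho_*=\rho(\alpha_*)$, and then decreases strictly to $0$. From \eqref{eq:ode},
\[
(h^2)'=-2\varphi\rho',\qquad(h\rho)'=1+h\rho',\qquad\frac1\varphi=-\frac{\rho\rho'}h .
\]
On each side of $\alpha_*$, use the variable $y=1-\rho/\rho_*\in[0,1]$. Write $|h|=(2\rho_*\bar f)^{1/2}\tau_\pm(y)$ and $\varphi=\bar f\phi_\pm(y)$, with the sign of $u-\alpha_*$. Put $c=\rho_*(2\rho_*\bar f)^{1/2}$. Since $h\rho$ vanishes at $0$, $\alpha_*$ and $1$, integrating the three identities gives
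\[
\tau_\pm(y)^2=\int_0^y\phi_\pm,\qquad\alpha_*=c\int_0^1\tau_-,\qquad1-\alpha_*=c\int_0^1\tau_+,\qquad
\kappa(f)=\frac c2\int_0^1(1-y)\Big(\frac1{\tau_-}+\frac1{\tau_+}\Big)dy .
\]
Eliminating $c$, we get
\begin{equation}\label{eq:ratios}
\alpha_*=\frac{\int\tau_-}{\int(\tau_-+\tau_+)},\qquad
\kappa(f)=\frac{\int(1-y)(\tau_-^{-1}+\tau_+^{-1})}{2\int(\tau_-+\tau_+)} .
\end{equation}
Since $0<\phi_-<\phi_+\le1$ on $(0,1)$, both $\tau_\pm$ are increasing and $0<\tau_-<\tau_+\le\sqrt y$ there. This proves $\alpha_*<1/2$.

\emph{The lower bound.} Choose $t\in(0,1]$ so that $\bar\tau=\min(\sqrt y,t)$ has the same integral as $\tau_-$. The difference $\bar\tau-\tau_-$ is non-negative on $[0,t^2]$ and decreasing afterwards. So it is non-negative before some point $y_0\ge t^2$ and non-positive after it. The weight $W=(1-y)/\bar\tau^2$ is decreasing. By the convexity of $1/\tau$,
\[
\int(1-y)\Big(\frac1{\tau_-}-\frac1{\bar\tau}\Big)\ge\int W\,(\bar\tau-\tau_-)\ge W(y_0)\int(\bar\tau-\tau_-)=0 .
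\]
Therefore replacing $(\tau_-,\tau_+)$ by $(\bar\tau,\sqrt y)$ increases neither ratio in \eqref{eq:ratios}. We have
\[
\int\bar\tau=t-\frac{t^3}3,\qquad\int\sqrt y=\frac23,\qquad
\int\frac{1-y}{\bar\tau}=\frac1{2t}+t-\frac{t^3}6,\qquad\int\frac{1-y}{\sqrt y}=\frac43 .
\]
Using $2+3t-t^3=(1+t)^2(2-t)$ and $3+8t+6t^2-t^4=(1+t)^3(3-t)$, we obtain
\[
\alpha_*\ge\alpha_0(t):=\frac{3t-t^3}{2+3t-t^3},\qquad
\kappa(f)\ge\kappa_0(t):=\frac14+\frac3{4t(2-t)} .
\]
On $(0,1]$, the function $\alpha_0$ increases, $\kappa_0$ decreases, and $\kappa_0(t_\kappa)=\kappa$. Hence $t\ge t_{\kappa(f)}$ and $\alpha_*\ge\underline\alpha(\kappa(f))$. The two estimates of $\underline\alpha$ follow from the identity
\[
\alpha_0(t)\,\kappa_0(t)=\frac12+\frac{(1-t)^3}{4(1+t)(2-t)^2}\ \in\ \Big[\frac12,\frac9{16}\Big].
\]

\emph{Sharpness.} Take continuous functions $\phi_\pm:[0,1]\to(0,1]$, with $\phi_-$ strictly decreasing, $\phi_+$ strictly increasing, $\phi_-(0)=\phi_+(0)$ and $\phi_+(1)=1$. Set $\bar f=1$, and define $\tau_\pm$, $c$, $\rho_*$ and $\alpha_*$ by the formulas above. The maps
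\[
u=\alpha_*\pm c\int_0^y(1-s)\,\tau_\pm'(s)\,ds
\]
parametrize $[\alpha_*,1]$ and $[0,\alpha_*]$. Differentiation shows that $\varphi=\phi_\pm$, $h=\pm(2\rho_*)^{1/2}\tau_\pm$ and $w=\rho_*^2(1-y)^2$ satisfy \eqref{eq:ode}. This $\varphi$ belongs to the radial density on a ball that equals $\varphi(u)$ where $v_d|x|^d=\int_u^11/\varphi$. That density has no flat region, and by uniqueness \eqref{eq:ratios} holds for it.

Now let $\phi_+\to1$ and $\phi_-\to\one_{[0,t^2]}$ almost everywhere. By dominated convergence, $(\alpha_*,\kappa(f))\to(\alpha_0(t),\kappa_0(t))$. Letting $t\downarrow t_\kappa$ gives the infimum, and $t=1$ gives the supremum.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gauss}}

\begin{proof}
Here $G^*=h(p)\ge0$ has integral $\beta:=\int h/\varphi=w(0)/2$, while $G_n$ has integral zero. We show that $G_n$ makes up the difference by a shift of about $-\beta/V$ on a ball of volume
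\[
V=v_d\big(4\log(1/\gamma)\big)^{d/2}.
\]
Put $\theta=V^{-3}$. Every fixed power of $V$ is $o(1/\gamma)$.

We first record some facts. The function $p(x)=P\{|X|\ge|x|\}$ is Lipschitz. At $u=p(x)$, the Gaussian tail gives
\begin{equation}\label{eq:gaussfacts}
\frac u{\varphi(u)}=O\big((1+|x|)^d\big)=O\big(\log^{d/2}(e/u)\big),\qquad\varphi'(u)=\frac{|x|^{2-d}}{d\,v_d}.
\end{equation}
From the proof of Lemma~\ref{lem:profile}, $w\asymp1-u$, and so $h(u)=O(u)$. Hence $w'(u)=O(\log^{d/2}(e/u))$. On $[\theta,1-\theta]$, the function $|w''|$ is bounded by a fixed power of $V$.

Define the balls $B_-=\{f\ge\gamma^2V^4\}$ and $B_0=\{f\ge\gamma^2V^{-4}\}$. Let $B_+$ be $B_0$ with its radius increased by $1$. All three have volume $(1+o(1))V$. By \eqref{eq:gaussfacts}, $P(B_0^c)=O(\gamma^2V^{-3})$. For $x\in B_0$, the mass of $k_\sigma(\cdot-x)$ outside $B_+$ is $O(\sigma^2)$.

\emph{Step 1: upper bound.} Put $\psi=h((1-\theta)p)-(\beta/V)\one_{B_+}$ and $\tilde h(u)=h((1-\theta)u)-\beta/V$. We have $0\le h((1-\theta)p)\le G^*$, and the integral of $h((1-\theta)p)$ over $B_+$ tends to $\beta$. Thus
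\[
\|\psi\|_2^2\le\|G^*\|_2^2-\beta^2/V+o(1/V).
\]
The derivative $\tilde h'$ is bounded below by a positive constant and is $O(\theta^{-1/2})$. Hence
\[
\Ea\big(k_\sigma*\psi(Z)-\tilde h(R)\big)^2=O\big((\sigma^2+\delta_n^2)/\theta+P_n(B_0^c)/V^2\big)=O_P(\gamma^2V^{-5}).
\]
Also $\int1/\tilde h'\le(1-\theta)^{-2}\int\sqrt w$. Lemma~\ref{lem:upper} with $t=V^{-2}$ gives
\begin{equation}\label{eq:g1}
J_n(G_n)\le J_n(k_\sigma*\psi)\le J^*-\beta^2/V+o_P(1/V).
\end{equation}
In particular $\|G_n\|_\sigma$, $\|G_n\|_n$ and $L_n(G_n)$ are $O_P(1)$.

\emph{Step 2: localization.} By \eqref{eq:rep}, $G_n=\sum_ic_ik_\sigma(\cdot-x_i)$ with $\sum_ic_i=0$ and $|c_i|\le1/(n\gamma^2)$. So $\int_{B_+^c}|G_n|\le\gamma^{-2}(P_n(B_0^c)+O(\sigma^2))=o_P(1)$. With Cauchy--Schwarz this gives
\begin{equation}\label{eq:g2}
\int_{B_+}(G_n-G^*)\,dx=-\beta+o_P(1),\qquad\Delta:=\sqrt V\,\|G_n-G^*\|_2\ge\beta-o_P(1).
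\end{equation}

\emph{Step 3: a family of lower bounds.} Fix a smooth non-decreasing function $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, and put $\xi=\chi^2$. Then $\nu_a(u)=\theta^{-1}\xi'((u-a)/\theta)$ is a probability density on $[a,a+\theta]$. The average score at rank $a$ is
\[
M(a)=\Ea[\nu_a(R)\,G_n(Z)]=O_P(V^3).
\]
Fix $z>0$ and $s$ with $|s|<2\beta$. For large $n$, define $\varrho\ge0$ by
\[
\varrho(u)^2=\xi\Big(\frac{u-\theta}\theta\Big)\,\xi\Big(\frac{1-\theta-u}\theta\Big)
\Big[w(u)+s-s\,\xi\Big(\frac{u-z/V}\theta\Big)\Big].
\]
On $[\theta,1-\theta]$ the bracket is at least a constant times $\theta$. So Lemma~\ref{lem:lower} applies with $\Lambda$ a fixed power of $V$. Since $w(0)=2\beta$,
\[
\int\varrho=\int\sqrt w+\frac zV\big(\sqrt{2\beta+s}-\sqrt{2\beta}\big)+o(1/V),\qquad
(\varrho^2)'=w'+(2\beta+s)\nu_\theta-s\,\nu_{z/V}+\varepsilon .
\]
The remainder $\varepsilon$ vanishes on $[2\theta,1-2\theta]$ and is $O(1)$ on $[1-2\theta,1]$. On $[0,2\theta]$ it satisfies $|\varepsilon|\le\nu_\theta|w-2\beta|+|w'|$. Therefore $\int\varepsilon^2=O(\theta\log^d(1/\theta))=o(V^{-2})$, and $\int\varepsilon(p)\,G_n\,dP=o_P(1/V)$.

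Apply Lemma~\ref{lem:lower}, and then Lemma~\ref{lem:sampling}(c) to $(\varrho^2)'$, $\nu_\theta$ and $\nu_{z/V}$. Each error is $O_P(\gamma)$ times a power of $V$, and so is $o_P(1/V)$. By \eqref{eq:Jstar},
\[
\|G_n\|_2^2+\int w'(p)\,G_n\,dP+2\int\sqrt w=J^*+\Delta^2/V .
\]
Comparing with \eqref{eq:g1} and multiplying by $V$, we get
\begin{equation}\label{eq:g3}
\Delta^2+2z\big(\sqrt{2\beta+s}-\sqrt{2\beta}\big)+(2\beta+s)\,VM(\theta)-s\,VM(z/V)\le-\beta^2+o_P(1).
\end{equation}

\emph{Step 4: the score at rank $\theta$.} If $Q_j\subset[0,a]$ and $\nu_a(R)>0$, then $Y>y_j$. If $Q_j\subset[a+\theta,1]$ and $\nu_a(R)>0$, then $Y<y_j$. Jensen's inequality and the definition of $L_n$ give
\begin{multline}\label{eq:g4}
\frac1n\sum_{Q_j\subset[0,a]}(G_n(x_j)-M(a))_++\frac1n\sum_{Q_j\subset[a+\theta,1]}(M(a)-G_n(x_j))_+\\
\le\|\nu_a\|_\infty\,\gamma^2L_n(G_n)=O_P(\gamma^2V^3).
\end{multline}
The shell $T=B_-\cap\{p\le\theta/2\}$ has volume $(1+o(1))V$, and $\one_T/f\le\gamma^{-2}V^{-4}$. Use Lemma~\ref{lem:sampling}(b) for $G_n$ and Chebyshev's inequality for $\int(\one_T/f)\,dP_n$. Since $(n\sigma^d)^{-1/2}=O(\gamma^3)$, they give
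\[
\int_T(G_n-M(\theta))\,dx=\frac1n\sum_{x_j\in T}\frac{G_n(x_j)-M(\theta)}{f(x_j)}+o_P(1).
\]
By \eqref{eq:g4}, the terms with $Q_j\subset[0,\theta]$ contribute at most $O_P(1/V)$. Each remaining term has rank error at least $\theta/2$, so there are at most $4n\delta_n^2/\theta^2$ of them. By Cauchy--Schwarz they contribute at most $\gamma^{-2}(2\delta_n/\theta)(\|G_n\|_n+|M(\theta)|)=o_P(1)$. Thus $\mu(T)M(\theta)\ge\int_TG_n-o_P(1)$.

Since $G^*\ge0$ and $\mu(B_+\setminus T)=o(V)$, \eqref{eq:g2} and Cauchy--Schwarz give $\int_TG_n\ge-\beta-o_P(1)(1+\Delta)$. Hence
\[
VM(\theta)\ge-\beta-o_P(1)(1+\Delta).
\]
Inserting this in \eqref{eq:g3} with $s=0$ shows that $\Delta=O_P(1)$. So $VM(\theta)\ge-\beta-o_P(1)$.

\emph{Step 5: the zero crossing.} Insert the last bound and \eqref{eq:g2} in \eqref{eq:g3}. The result is
\[
s\,\big(VM(z/V)+\beta\big)\ge2z\big(\sqrt{2\beta+s}-\sqrt{2\beta}\big)-o_P(1).
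\]
Taking small $s$ of both signs shows that $VM(z/V)\to z/\sqrt{2\beta}-\beta$ in probability. The limit changes sign at $z_*=\beta\sqrt{2\beta}=w(0)^{3/2}/2$.

Let $z<z_*$. By \eqref{eq:ties}, the points with $Q_j\subset[0,z/V]$ form a fraction $(z-o_P(1))/V$ of the sample. By \eqref{eq:g4}, those among them with $G_n(x_j)\ge0$ form a fraction $O_P(\gamma^2V^4)=o_P(1/V)$ of the sample. Therefore $VP_n\{G_n<0\}\ge z-o_P(1)$. For $z>z_*$, the second sum in \eqref{eq:g4} gives $VP_n\{G_n\le0\}\le z+o_P(1)$ in the same way. Hence $V\,r(\infty)\to z_*$ in probability.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:examples}}

\begin{proof}
Suppose that the labels are non-decreasing in $x$. Then $x_i>x_j$ in every term of \eqref{eq:rep}. Each term is non-positive to the left of $(x_i+x_j)/2$ and non-negative to the right. In particular $g_n\ge0$ on $[1,\infty)$. Exact labels are increasing in $x$ in parts (b) and (c).

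(a) We show that the $K$-NN labels are non-decreasing with probability tending to one. Apply Bernstein's inequality to the intervals with endpoints at the $j/n$ quantiles of $P$, and take a union bound. With probability tending to one, every interval $E$ then satisfies
\[
|nP_n(E)-nP(E)|=O\big(\sqrt{nP(E)\log n}+\log n\big).
\]
Work on this event. Let $\Sigma(x)$ be the sum of the $K+1$ smallest distances from $x$ to the sample, and let $t=t(x)$ be the largest of them. Then $\Sigma(x_i)=K\bar D(x_i)$, so the sample is ranked by $\hat f=K^2/(4n\Sigma)$. Uniformly on $[0,1]$, the radius $t$ is of order $K/n$ and
\[
f/2-o(1)\le\hat f\le f+o(1).
\]
The factor $1/2$ accounts for the endpoints. On $[0.3,0.99]$ we have $\hat f\to f$ uniformly.

The function $\Sigma$ is continuous and piecewise linear, with slope $nP_n[x-t,x)-nP_n(x,x+t]$. Near $[0.3,0.99]$ the derivative $f'$ is bounded below by a positive constant. On that interval the slope is therefore at most $-cK^2/n+O(\sqrt{K\log n})$ for some $c>0$. This is negative for large $n$, because $a>2/3$. So $\hat f$ is strictly increasing on $[0.3,0.99]$.

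Now $f(0.3)<f(0.44)$ and $f(0.99)/2>1.4>f(5/6)$. Hence the sample points in $[0.44,5/6]$ are ranked in their natural order, above all points to their left and below all points to their right. Both $P[0,0.44]$ and $P[5/6,1]$ are less than $1/3$. So the labels are non-decreasing, and all points of $[0,0.44]$ are in the lowest class.

Every midpoint $(x_i+x_j)/2$ in \eqref{eq:rep} therefore exceeds $0.22$, and $g_n\le0$ on $[0,0.22]$. For $\eta\ge1$ we get $r(\eta)\ge P_n[0,0.22]$, which tends to $P[0,0.22]>0.165$. The event we used does not depend on $C$ or $\sigma$.

(b) Write each difference in \eqref{eq:rep} as the integral of $\partial_tk(t,x)$ over $[x_j,x_i]$. This gives
\[
g_n(x)=\int_0^1(x-t)\,e^{-(x-t)^2/\sigma^2}A(t)\,dt
\]
for some function $A\ge0$. Thus $g_n(x)\le x\int A$ for $x\ge0$, while $g_n(\eta)\ge e^{-9/\sigma^2}\int A$ for $\eta\in[2,3]$.

(c) The exact labels define the same pairs as $y_i=x_i$. Keep the labels $y_i=x_i$, and first draw the sample from the uniform distribution. Reflecting the sample about $1/2$ preserves its law and replaces $g_n(x)$ by $-g_n(1-x)$. So $P_n\{g_n\le0\}$ and $P_n\{g_n\ge0\}$ have the same law. Their sum is at least $1$, so $P_n\{g_n\le0\}\ge1/2$ with probability at least $1/2$. On this event $r\ge1/2$ on $[1,\infty)$.

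The Kullback--Leibler divergence of $f$ from the uniform density is at most $\int(f-1)^2=\epsilon^2/3$. By Pinsker's inequality, drawing the sample from $f$ changes the probability of the event by at most $\epsilon\sqrt{n/6}$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{scott} C.~Scott and R.~Nowak, ``Learning minimum volume sets,'' \emph{J. Mach. Learn. Res.}, vol.~7, pp.~665--704, 2006.

\bibitem{ocsvm} B.~Sch\"olkopf, J.~Platt, J.~Shawe-Taylor, A.~Smola and R.~Williamson, ``Estimating the support of a high-dimensional distribution,'' \emph{Neural Computation}, vol.~13, pp.~1443--1471, 2001.

\bibitem{vert} R.~Vert and J.-P.~Vert, ``Consistency and convergence rates of one-class SVMs and related algorithms,'' \emph{J. Mach. Learn. Res.}, vol.~7, pp.~817--854, 2006.

\bibitem{zhao} M.~Zhao and V.~Saligrama, ``Anomaly detection with score functions based on nearest neighbor graphs,'' in \emph{Proc. NIPS}, 2009.

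\bibitem{qs} J.~Qian and V.~Saligrama, ``New statistic in $p$-value estimation for anomaly detection,'' in \emph{Proc. IEEE Statistical Signal Processing Workshop}, 2012.

\bibitem{source} J.~Qian, J.~Root, V.~Saligrama and Y.~Chen, ``A rank-SVM approach to anomaly detection,'' arXiv:1405.0530, 2014.

\bibitem{joachims} T.~Joachims, ``Optimizing search engines using clickthrough data,'' in \emph{Proc. KDD}, 2002.

\bibitem{aistats} J.~Qian, J.~Root and V.~Saligrama, ``Learning efficient anomaly detectors from $K$-NN graphs,'' in \emph{Proc. AISTATS}, 2015, arXiv:1502.01783.

\bibitem{root} J.~Root, V.~Saligrama and J.~Qian, ``Learning minimum volume sets and anomaly detectors from KNN graphs,'' arXiv:1601.06105, 2016.

\bibitem{clv} S.~Cl\'emen\c{c}on, G.~Lugosi and N.~Vayatis, ``Ranking and empirical minimization of $U$-statistics,'' \emph{Ann. Statist.}, vol.~36, pp.~844--874, 2008.

\bibitem{lei} G.~Lei and L.~Shi, ``Pairwise ranking with Gaussian kernels,'' arXiv:2304.03185, 2023.

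\bibitem{hein} M.~Hein, M.~Andriushchenko and J.~Bitterwolf, ``Why ReLU networks yield high-confidence predictions far away from the training data and how to mitigate the problem,'' in \emph{Proc. CVPR}, 2019.

\bibitem{costa} J.~L. De~Melo~Costa, F.~Popineau, A.~Rimmel and B.-L.~Doan, ``Mitigating convergence collapse in fixed-target anomaly detectors via kernel-anchored locality regularization,'' in \emph{Proc. CIKM}, 2026, arXiv:2610.02345.

\bibitem{hl} J.~L. Hodges and E.~L. Lehmann, ``The efficiency of some nonparametric competitors of the $t$-test,'' \emph{Ann. Math. Statist.}, vol.~27, pp.~324--335, 1956.

\bibitem{thompson} A.~C. Thompson, ``On certain contraction mappings in a partially ordered vector space,'' \emph{Proc. Amer. Math. Soc.}, vol.~14, pp.~438--443, 1963.

\end{thebibliography}

\end{document}
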